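# The Price of an Unknown Success Metric in Algorithmic Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** All decomposable probability-of-success metrics obey the same impossibility theorems. We ask whether they also agree on which algorithm to use. Given a distribution over search problems and a family of ways to weight the queries, how close can one algorithm come to the optimum of every weighting at once? Let $p$ be the fraction of the search space covered by the target, and let $L=\ln(1/p)$. For arbitrary weightings, the worst-case ratio is exactly $1+L$. For the per-query average with unknown run length, it is $(0.4072\ldots+o(1))L$. For geometric weights with unknown discount rate, it is $(1+o(1))\sqrt{L\ln L/(2\pi)}$. For power-law weights with unknown time scale, it is bounded independently of $p$.

## 1 INTRODUCTION

Sam et al. (2020) introduced the general probability of success, a decomposable metric that scores a search by giving weight $\alpha_i$ to its $i$th query. They observed that different applications need different weights. Transfer learning, for instance, depends on the last query more than on the average one. They then showed that the standard limits on search hold whichever weights are chosen.

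Shared limits need not imply shared optimal algorithms. A query spent gathering information is free under one weighting and costly under another, and the designer of an algorithm may not know how it will be scored. We measure this loss by the smallest factor within which one algorithm can match the optimum of every metric in a family. We call this factor the *price* of the family. Uniform sampling shows that the price is at most $1/p$. With $L=\ln(1/p)$, we prove that its worst-case values are as follows.

| Weights | Unknown to the algorithm | Price |
|---|---|---|
| Arbitrary, or final query only | the weights | exactly $1+L$ |
| Per-query average | the run length | $(0.4072\ldots+o(1))L$ |
| Geometric | the discount rate | $(1+o(1))\sqrt{L\ln L/(2\pi)}$ |
| Power law with fixed exponent | the time scale | $O(1)$ |

## 2 RELATED WORK

Wolpert and Macready (1997) showed that no search algorithm is better than another on average over all problems. Montañez (2017) bounded the proportion of problems on which an algorithm has high per-query success, and Sam et al. (2020) extended such bounds to decomposable metrics. These results treat one metric at a time.

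Classical search theory gives conditions under which one plan maximizes the probability of detection at every time (Stone, 1975). Bandit problems with general weight sequences were studied by Berry and Fristedt (1985). Bubeck et al. (2011) showed that low cumulative regret conflicts with a good final recommendation.

The closest result to ours is due to Goel et al. (2009). For Bayesian bandits with independent arms, they construct one policy that is within a constant factor of optimal for all horizons and all nonincreasing discount sequences. Their policy concatenates runs of doubling length, a device also used in contract scheduling (Russell and Zilberstein, 1991).

We use doubling too, along with two other known devices. The upper bound in Theorem 5.1 adapts the random threshold of online price search (El-Yaniv et al., 2001), and Theorem 5.3 uses systematic sampling (Madow, 1949). Our hard problems are variants of the folklore combination lock. Two of our constants have relatives in other problems. The reciprocal of $0.4072\ldots$ is the bound $2.455\ldots$ for randomized contract scheduling (Angelopoulos, 2015), and Lemma 7.3 resembles the Fisher information formula of universal coding (Rissanen, 1996).

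### 2.1 Distinctions from Prior Work

We make no independence assumption, so one query may reveal anything about the others. In this generality a constant-factor guarantee like that of Goel et al. is impossible, and we determine what replaces it, including the leading constants. Contract scheduling compares an algorithm with a competitor that is given less time. Here both receive the same number of queries, and we compare their probabilities of success.

## 3 BACKGROUND

### 3.1 The Search Framework

A search problem consists of a finite space $\Omega$, a target $T\subseteq\Omega$, and an information resource $F$. We treat $F$ as a function from $\Omega\cup\{\emptyset\}$ to a finite set. An algorithm receives $F(\emptyset)$ and makes queries $X_1,X_2,\ldots$, learning $F(X_i)$ after step $i$. Each query is drawn from a distribution $P_i$ determined by the history and by private randomness. Queries may be repeated.

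An *ensemble* $\mathcal D$ is a joint distribution of $(T,F)$ in which $|T|=k$ is fixed. Its *density* is $p=k/|\Omega|$. Throughout, $p\in(0,1)$ is rational and $L=\ln(1/p)$. Thus $L$ is the quantity $I_\Omega$ of Sam et al., measured in nats. Algorithms may depend on $\mathcal D$ and have no computational limits. Asymptotic statements refer to $p\to0$, and $x_+=\max(x,0)$.

### 3.2 The General Probability of Success

The *profile* of an algorithm $A$ is the sequence $s_i(A)=\Pr(X_i\in T)$. A *weighting* is a fixed probability distribution $\alpha$ on the positive integers. Averaging the general probability of success over the ensemble gives
$$q_\alpha(A)=\mathbb E\Big[\sum_i\alpha_iP_i(T)\Big]=\sum_i\alpha_is_i(A).$$
Write $V(\alpha)=\sup_Aq_\alpha(A)$. Uniform sampling gives $V(\alpha)\ge p$.

Let $\mathcal M_{\rm all}$ be the family of all weightings. We consider three subfamilies:

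- $\mathcal M_{\rm last}$ consists of the point masses $\delta_n$, which score only the $n$th query.
- $\mathcal M_{\rm avg}$ consists of the uniform distributions on $\{1,\ldots,n\}$, which give the expected per-query probability of success.
- $\mathcal M_{\rm geo}$ consists of the weightings $\alpha^\lambda_i=(1-e^{-\lambda})e^{-\lambda(i-1)}$ for $\lambda>0$.

## 4 PRELIMINARIES

This section defines the price and states the lemmata behind our bounds. Their proofs are in the Appendix.

### 4.1 The Price of a Family of Metrics

**Definition 4.1.** The *price* of a family $\mathcal M$ of weightings at density $p$ is
$$\rho(\mathcal M,p)=\sup_{\mathcal D}\ \inf_B\ \sup_{\alpha\in\mathcal M}\frac{V(\alpha)}{q_\alpha(B)},$$
where $\mathcal D$ ranges over ensembles of density $p$ on all finite spaces, and $B$ ranges over algorithms.

The algorithm is chosen after the ensemble, so the price measures only ignorance of the metric.

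**Lemma 4.2 (Combining Algorithms).** *Fix an ensemble.*

1. *(Mixing.) Given algorithms $A_j$ and weights $w_j\ge0$ with total $W\in(0,\infty)$, some algorithm $B$ satisfies $Ws_i(B)=\sum_jw_js_i(A_j)$ for all $i$.*
2. *(Restarting.) Running $A$ from an empty history after $t$ other steps gives success probability $s_i(A)$ at step $t+i$.*
3. *(Replaying.) Repeating the $r$th query of $A$ at a later step gives success probability $s_r(A)$.*
4. *The set of profiles is compact in $[0,1]^{\mathbb N}$, and each $V(\alpha)$ is attained.*

### 4.2 Optimal Algorithms Under Other Metrics

An algorithm tuned to one metric retains a guarantee under the others in its family. For averages, put $S_A(n)=\sum_{i\le n}s_i(A)$ and $G(n)=\max_AS_A(n)$.

**Lemma 4.3 (Changing the Run Length).** *For each $n\ge1$ there are an algorithm $A_n$ and a slope $\sigma_n\in[p,1]$ such that the line $\Lambda_n(x)=G(n)+\sigma_n(x-n)$ satisfies*
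$$\Lambda_n(m)_+\le S_{A_n}(m)\le G(m)\qquad(m=1,2,\ldots).$$
*Both $\sigma_n$ and $G(n)/n$ are nondecreasing.*

For geometric weights, put
$$Z_A(\lambda)=\sum_ie^{-\lambda(i-1)}s_i(A),\qquad Z(\lambda)=\max_AZ_A(\lambda),\qquad\psi=\ln Z.$$
Fix a maximizer $A^\lambda$ for each $\lambda>0$.

**Lemma 4.4 (Changing the Discount Rate).** *There is a nonincreasing function $h\ge0$ such that, for all $\lambda,\mu>0$,*
$$\psi(\mu)\ge\ln Z_{A^\lambda}(\mu)\ge\psi(\lambda)-(\mu-\lambda)h(\lambda).\tag{4.1}$$

### 4.3 Trails

Our lower bounds use ensembles with several trails. Following trail $j$ takes $\ell_j$ queries and reveals an element that lies in the target with probability $R_j$.

**Lemma 4.5 (Trails).** *Fix $p$, positive integers $M,\ell_1,\ldots,\ell_J$, values $R_1,\ldots,R_J\in[0,1]$, and $\varepsilon>0$. Some ensemble of density $p$ has the following properties.*

1. *For each $j$, some algorithm has $s_i=R_j$ for all $i>\ell_j$.*
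2. *Every algorithm determines disjoint random sets $Q_0,\ldots,Q_J\subseteq\{1,\ldots,M\}$ such that, for $i\le M$,*
$$s_i\le\varepsilon+p\Pr(i\in Q_0)+\sum_{j=1}^JR_j\Pr(\tau_j<i,\ i\notin Q_0).\tag{4.2}$$
*Here the completion time $\tau_j$ is the $\ell_j$th smallest element of $Q_j$, or $\infty$ if $|Q_j|<\ell_j$.*
3. *Let $\varepsilon=p$. Whether or not the resource also reports if each query lies in $T$, every algorithm determines disjoint random sets as above with*
$$s_i\le2Mp+\sum_{j=1}^JR_j\Pr(\tau_j<i)\qquad(i\le M).\tag{4.3}$$

## 5 RESULTS

We now give the price of each family. Full proofs appear in the Appendix.

### 5.1 The Price of Unknown Weights

We begin with an algorithm that knows nothing about how it will be scored.

**Theorem 5.1 (Price of Unknown Weights).** *For every density $p$,*
$$\rho(\mathcal M_{\rm all},p)=\rho(\mathcal M_{\rm last},p)=1+\ln\frac1p.$$

Every ensemble therefore has one algorithm within a logarithmic factor of optimal under all weightings. The final-query metrics alone make this factor unimprovable.

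### 5.2 The Price of an Unknown Run Length

Averaging over queries lowers the price by a constant factor. Define
$$\kappa=\max_{x>0}\frac{(1-e^{-x})^2}{x}=0.4072\ldots.$$

**Theorem 5.2 (Price of an Unknown Run Length).**
$$\kappa L-O(\ln L)\le\rho(\mathcal M_{\rm avg},p)\le\kappa L+O(L/\ln L).$$

The family of all nonincreasing weightings has the same price. Each such weighting is a mixture of uniform ones, $q_\alpha(B)$ is linear in $\alpha$, and $V$ is convex. This reduction appears in Goel et al. (2009).

### 5.3 The Price of an Unknown Discount Rate

Geometric weights are often used in place of an average over a run of length $1/\lambda$. Their price, however, has a different order of growth.

**Theorem 5.3 (Price of an Unknown Discount Rate).**
$$\rho(\mathcal M_{\rm geo},p)=\Big(1+O\Big(\frac{\ln\ln L}{\ln L}\Big)\Big)\sqrt{\frac{L\ln L}{2\pi}}.$$

The bound covers all rates $\lambda\in(0,\infty)$ at once. Informally, rates whose ratio is much larger than $L$ do not conflict, because an algorithm can serve them one after the other. Conflicts are thus confined to a range of $\ln\lambda$ of length about $\ln L$. Within that range the algorithm must randomize, and the cost is governed by the geometric mean of this length and the range $L$ of $\ln V$.

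### 5.4 Slowly Decaying Weights

When the weights decay slowly enough, the size of the target no longer matters.

**Theorem 5.4 (Bounded Price).** *Let $\mathcal M_C$ be the family of nonincreasing weightings with $\alpha_i\le C\alpha_{2i}$ for all $i$. Then $\rho(\mathcal M_C,p)\le C^3$.*

For fixed $\beta>1$, this covers the weightings $\alpha_i\propto(t+i)^{-\beta}$ for all time scales $t\ge0$, with $C=2^\beta$.

### 5.5 Recognizable Targets

In many problems the evaluation of a query shows whether it is in the target. This extra feedback leaves the leading terms unchanged.

**Theorem 5.5 (Recognizable Targets).** *Restrict Definition 4.1 to ensembles in which $F(x)$ reports whether $x\in T$. Theorems 5.2–5.4 continue to hold, and the prices of $\mathcal M_{\rm all}$ and $\mathcal M_{\rm last}$ lie between $L-O(\ln L)$ and $L+1$.*

## 6 CONCLUSION

Weightings of the queries share their impossibility theorems, but they can disagree by an unbounded factor about which algorithm to use. We determined the worst-case disagreement exactly for arbitrary weights, and with its leading constant for averages and geometric weights. An application that needs a particular metric can therefore gain from an algorithm tuned to it, but by at most a factor $1+\ln(1/p)$ over the best general-purpose algorithm for the same ensemble.

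Our upper bounds combine optimal algorithms for individual metrics and do not address the cost of computing them. They also rely on repeated queries being allowed.

## 7 APPENDIX

### 7.1 Lemmata

**Proof of Lemma 4.2.** For mixing, run $A_j$ with probability $w_j/W$. Restarting and replaying work because $T$ and $F$ do not change during the search.

A deterministic algorithm chooses one query for each of countably many histories. These algorithms form a compact product space. Each $s_i$ depends on finitely many coordinates and is therefore continuous. A randomized algorithm is a probability measure on this space. These measures form a weakly compact set, whose continuous image is the set of profiles. Finally, $q_\alpha$ is a continuous function of the profile. ∎

**Proof of Lemma 4.3.** Take an algorithm attaining $G(n)$, and let $\sigma_n$ be the largest of its first $n$ success probabilities. Then $\sigma_n\ge G(n)/n\ge p$. Let $A_n$ follow it for $n$ steps and then forever replay a step attaining $\sigma_n$.

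Every step after $n$ contributes exactly $\sigma_n$, and every other step contributes at most $\sigma_n$. Hence $S_{A_n}(m)\ge\Lambda_n(m)$ for all $m$, and also $S_{A_n}(m)\ge0$.

Adding $\Lambda_n(m)\le G(m)$ and $\Lambda_m(n)\le G(n)$ gives $(\sigma_m-\sigma_n)(m-n)\ge0$. For $m\ge n$, we also have $G(m)\ge\Lambda_n(m)\ge mG(n)/n$. ∎

**Proof of Lemma 4.4.** Let $Y$ take the value $i-1$ with probability $e^{-\lambda(i-1)}s_i(A^\lambda)/Z(\lambda)$, and put $h(\lambda)=\mathbb EY<\infty$. Then
$$Z_{A^\lambda}(\mu)=Z(\lambda)\,\mathbb Ee^{-(\mu-\lambda)Y},$$
so Jensen's inequality gives (4.1). Adding (4.1) to its version with $\lambda$ and $\mu$ exchanged gives $(\mu-\lambda)(h(\lambda)-h(\mu))\ge0$. ∎

**Proof of Lemma 4.5.** Let $n_0=\sum_j(\ell_j+1)$, and take $n=|\Omega|$ large with $k=pn$ an integer. Choose distinct trail points $z_{j,r}$, $0\le r\le\ell_j$, uniformly at random. Let $F(\emptyset)$ list the points $z_{j,0}$. Set $F(z_{j,r})=z_{j,r+1}$ for $r<\ell_j$, and let $F$ return a blank elsewhere.

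Put each endpoint $z_{j,\ell_j}$ in $T$ independently with probability $R_j$. Fill $T$ to size $k$ with uniformly chosen points off the trails. Following trail $j$ and then repeating its endpoint proves part 1.

For part 2, let $Q_0$ consist of the steps up to $M$ that query a point off the trails. Let $Q_j$ consist of those that query one of $z_{j,0},\ldots,z_{j,\ell_j-1}$.

Call a query *lucky* if it is a trail point that has not appeared in an earlier answer. Conditional on the history and on no lucky query so far, the unrevealed trail points are uniformly placed among the points neither queried nor revealed. The probability of a lucky query within $M$ steps is therefore at most $Mn_0/(n-M-n_0)\le\varepsilon/2$. Without a lucky query, $X_i=z_{j,\ell_j}$ implies $\tau_j<i$ and $i\notin Q_0$.

Given $F$, the queries are independent of $T$. The conditional probability of belonging to $T$ is $R_j$ for the $j$th endpoint, zero for other trail points, and at most $k/(n-n_0)\le p+\varepsilon/2$ for points off the trails. This proves (4.2), which implies (4.3) when $\varepsilon=p$.

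Now suppose that $B$ receives membership reports. Let $B^0$ simulate $B$ with every report replaced by "no", defining its behavior arbitrarily on impossible histories. The two runs agree up to and including their first query in $T$. Hence $s_i(B)$ is at most the probability that $B^0$ queries a target element within $i$ steps. Use the sets $Q_j$ of $B^0$. A union bound over its distinct queries gives
$$s_i(B)\le\frac\varepsilon2+M\Big(p+\frac\varepsilon2\Big)+\sum_jR_j\Pr(\tau_j<i),$$
which proves part 3. ∎

**Lemma 7.1 (Covering by Lines).** *Let $H$ be the maximum of finitely many affine functions $\Lambda_n$ with slopes in $[\sigma,\sigma']\subset(0,\infty)$. Let $a<b$ and $H(a)>0$. There are weights $w_n\ge0$ such that*
$$H(x)\le H(a)+\sum_nw_n\Lambda_n(x)_+\qquad(a\le x\le b)$$
*and*
$$\sum_nw_n\le2+\frac\kappa2\Big(\ln\frac{\sigma'}\sigma+\ln\frac{H(b)}{H(a)}\Big).$$

**Proof.** We apply Newton's method to $H$, starting at $x_0=b$. Given $x_i>a$, choose a line attaining $H_i:=H(x_i)$ at $x_i$, and write it as $r_i(x-x_{i+1})$. Call it line $i$. Since $x_i-x_{i+1}\ge H(a)/\sigma'$, there is an $m$ with $x_{m+1}\le a<x_m$.

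For $x\ge a$,
$$H(\min(x,x_m))\le H(a)+r_m(x-x_{m+1}).$$
This holds at $a$ and at $x_m$, between them by convexity, and beyond $x_m$ because the right side increases. Give line $m$ weight $1$. If $m=0$, the proof is complete.

Otherwise, for $i<m$ define the chord slopes
$$c_i=\frac{H_i-H_{i+1}}{x_i-x_{i+1}}=r_i\Big(1-\frac{H_{i+1}}{H_i}\Big),$$
and set $c_m=0$. Convexity gives $\sigma'\ge c_0\ge\cdots\ge c_{m-1}\ge\sigma$. Since $H$ lies below its chords,
$$H(x)\le H_m+\sum_{i<m}(c_i-c_{i+1})(x-x_{i+1})_+\qquad(x_m\le x\le b).$$
It therefore suffices to give each line $i<m$ the weight
$$\frac{c_i-c_{i+1}}{r_i}=\Big(1-\frac{c_{i+1}}{c_i}\Big)\Big(1-\frac{H_{i+1}}{H_i}\Big).$$
For $i=m-1$ this is at most $1$. For $i<m-1$, put $y=\ln(c_i/c_{i+1})$ and $y'=\ln(H_i/H_{i+1})$. By the definition of $\kappa$, the weight is
$$(1-e^{-y})(1-e^{-y'})\le\kappa\sqrt{yy'}\le\frac\kappa2(y+y').$$
Summing over $i$, the logarithms telescope. ∎

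**Lemma 7.2 (Gaussian Energy).** *Every probability measure $\nu$ on $[0,D]$ satisfies*
$$\iint e^{-(x-y)^2/2}\,d\nu(x)\,d\nu(y)\ge\frac1{2+D/\sqrt{2\pi}}.$$

**Proof.** The kernel defines a positive semidefinite form $\langle\cdot,\cdot\rangle$ on finite signed measures. Put $c=\sqrt{\pi/2}$, and let $\eta$ be Lebesgue measure on $[0,D]$ plus an atom of mass $c$ at each end.

For $x\ge0$ we have $\int_x^\infty e^{-y^2/2}dy\le ce^{-x^2/2}$. The atoms thus compensate for the two missing tails, so $\int e^{-(x-y)^2/2}d\eta(y)\ge\sqrt{2\pi}$ on $[0,D]$. Hence $\langle\nu,\eta\rangle\ge\sqrt{2\pi}$. Expanding $\eta$ gives
$$\langle\eta,\eta\rangle\le\sqrt{2\pi}D+4c^2+4c^2=\sqrt{2\pi}D+4\pi.$$
Now apply the Cauchy–Schwarz inequality. ∎

**Lemma 7.3 (Covering an Interval of Rates).** *Let $0<\lambda'<\lambda''$, and put*
$$w=2+\sqrt{\frac{(\lambda''-\lambda')(h(\lambda')-h(\lambda''))}{2\pi}}.$$
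*Some algorithm $B$ satisfies $wZ_B(\mu)\ge Z(\mu)$ for all $\mu\in[\lambda',\lambda'']$.*

**Proof.** Put $a=\lambda''-\lambda'$, $b=h(\lambda')-h(\lambda'')$, and
$$z(\lambda)=\frac{\sqrt{ab}}2\Big(\frac{\lambda-\lambda'}a+\frac{h(\lambda')-h(\lambda)}b\Big)\in[0,\sqrt{ab}],$$
with $z=0$ if $b=0$. Since $h$ is nonincreasing, the arithmetic–geometric mean inequality gives
$$(z(\mu)-z(\lambda))^2\ge(\mu-\lambda)(h(\lambda)-h(\mu)).$$
Let $r(\lambda,\mu)=Z_{A^\lambda}(\mu)/Z(\mu)$. Applying (4.1) in both directions,
$$\frac{r(\lambda,\mu)+r(\mu,\lambda)}2\ge\sqrt{r(\lambda,\mu)r(\mu,\lambda)}\ge e^{-(z(\mu)-z(\lambda))^2/2}.$$

Fix a finite set of rates in the interval. By Lemma 7.2, every distribution $\nu$ on this set satisfies
$$\max_\lambda\sum_\mu r(\lambda,\mu)\nu(\mu)\ge\sum_{\lambda,\mu}\nu(\lambda)r(\lambda,\mu)\nu(\mu)\ge\frac1w.$$
By the minimax theorem for finite matrix games, some mixture $B$ of the algorithms $A^\lambda$ has $wZ_B\ge Z$ on the finite set. Each rate imposes a closed condition on the profile, so Lemma 4.2(4) gives one algorithm for the whole interval. ∎

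### 7.2 Proofs of Theorems

**Theorem 5.1 (Price of Unknown Weights).** $\rho(\mathcal M_{\rm all},p)=\rho(\mathcal M_{\rm last},p)=1+L$.

**Proof.** *Upper bound.* Put $v_0=0$ and $v_n=V(\delta_n)$. By replaying, $p\le v_1\le v_2\le\cdots\le1$, and for each $n$ some algorithm has $s_i=v_n$ for all $i\ge n$. Mix these algorithms with weights $w_n=(v_n-v_{n-1})/v_n$. The total weight satisfies
$$W\le1+\sum_{n\ge2}\ln\frac{v_n}{v_{n-1}}\le1+L.$$
The mixture $B$ has $Ws_i(B)\ge\sum_{n\le i}w_nv_n=v_i$. Hence $V(\alpha)\le\sum_i\alpha_iv_i\le Wq_\alpha(B)$ for every $\alpha$.

*Lower bound.* Fix $J$ and let $\theta=p^{-1/J}$. Apply Lemma 4.5 with
$$M=2J,\qquad\ell_j=J+j-1\quad(1\le j\le J),\tag{7.1}$$
and $R_j=p\theta^j$. Completing two trails takes more than $M$ steps, so at most one $\tau_j$ is finite. Also $v_{J+i}\ge p\theta^i$ for $0\le i\le J$.

Put $\nu_i=\theta^{-i}-\theta^{-i-1}$ for $0\le i<J$, and $\nu_J=\theta^{-J}$. Then $\sum_{i\ge m}\nu_i=\theta^{-m}$ for $0\le m\le J$. We claim that every outcome of every algorithm satisfies
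$$\sum_{i=0}^J\nu_i\Big(\mathbf 1[J+i\in Q_0]+\sum_j\theta^j\,\mathbf 1[\tau_j<J+i,\ J+i\notin Q_0]\Big)\le1.$$
This is immediate if no $\tau_j$ is below $2J$. Otherwise $\tau_j=J+m-1$ for a unique $j$, where $j\le m\le J$. The terms with $i\ge m$ contribute at most $\theta^{j-m}$. At most $\tau_j-\ell_j=m-j$ steps up to $\tau_j$ belong to $Q_0$. Since $\nu_0\ge\cdots\ge\nu_{J-1}$, the terms with $i<m$ contribute at most $1-\theta^{j-m}$. This proves the claim.

By (4.2), every algorithm $B$ has $\sum_i\nu_is_{J+i}(B)\le p+\varepsilon$. On the other hand,
$$\sum_i\nu_iv_{J+i}\ge p\big(1+J(1-p^{1/J})\big).$$
Letting $\varepsilon\to0$ and then $J\to\infty$ gives $\rho(\mathcal M_{\rm last},p)\ge1+L$. ∎

In the asymptotic arguments below, $L$ is sufficiently large and Lemma 4.5 is applied with $\varepsilon=p$.

**Theorem 5.2 (Price of an Unknown Run Length).** $\kappa L-O(\ln L)\le\rho(\mathcal M_{\rm avg},p)\le\kappa L+O(L/\ln L)$.

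**Proof.** *Upper bound.* We give weights to algorithms so that the weighted sum of their functions $S_A$ dominates $G$. By mixing, the total weight bounds the price.

The numbers $g_j=\ln(G(2^j)/2^j)$ are nondecreasing and lie in $[-L,0]$. For $j\ge0$, call the block $[2^j,2^{j+1}]$ *flat* if $j\ge1$ and $g_{j+1}-g_{j-1}\le\frac12\ln L$. At most $1+4L/\ln L$ blocks are not flat.

Let $B_0$ run $A_1,A_2,A_4,\ldots$ in succession for $1,2,4,\ldots$ steps. Its run of $A_{2^{j-1}}$ ends at step $2^j-1$. For $n$ in a flat block,
$$G(n)\le G(2^{j+1})\le4\sqrt L\,G(2^{j-1})\le4\sqrt L\,S_{B_0}(n).$$
Weight $4\sqrt L$ on $B_0$ therefore covers all flat blocks together.

For each remaining block $[a,b]=[2^j,2^{j+1}]$, apply Lemma 7.1 to the lines $\Lambda_n$, $a\le n\le b$, of Lemma 4.3. Their maximum equals $G$ at the integers of the block. Give $A_n$ the weight of its line, and give $A_a$ an extra unit of weight to cover the term $G(a)$. The block costs at most
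$$3+\frac\kappa2\Big(\ln\frac{\sigma_{2^{j+1}}}{\sigma_{2^j}}+g_{j+1}-g_j+\ln2\Big).$$
The increments of $\ln\sigma_{2^j}$ and of $g_j$ are nonnegative, and each sequence of increments sums to at most $L$. The total weight is at most $\kappa L+O(L/\ln L)$.

*Lower bound.* Let $x_*$ attain the maximum defining $\kappa$. Put $\theta=e^{x_*}$ and $J=\lfloor(L-3\ln L)/x_*\rfloor$. Use the trails (7.1) with $R_j=\theta^{j-J}$. Then $G(J+i)\ge R_i$ for $1\le i\le J$.

For any algorithm $B$, the probabilities $y_j=\Pr(\tau_j<\infty)$ sum to at most $1$. Since $\tau_j\ge J+j-1$, inequality (4.3) gives
$$S_B(J+i)\le8J^2p+\sum_{j\le i}y_jR_j(i-j+1).$$
Using $p\theta^J\le L^{-3}$, we obtain
$$\sum_{i=1}^J\frac{S_B(J+i)}{G(J+i)}\le\frac{8J^2p\theta^J}{\theta-1}+\sum_{d\ge0}(d+1)\theta^{-d}=O(1/L)+\frac1{\kappa x_*}.$$
Thus some $i$ has
$$\frac{G(J+i)}{S_B(J+i)}\ge J\kappa x_*\big(1-O(1/L)\big)=\kappa L-O(\ln L).\qquad∎$$

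**Theorem 5.3 (Price of an Unknown Discount Rate).** $\rho(\mathcal M_{\rm geo},p)=(1+O(\ln\ln L/\ln L))\sqrt{L\ln L/(2\pi)}$.

**Proof.** *Upper bound.* We cover short intervals of rates, bound the cost of consecutive intervals, and then schedule the resulting algorithms.

Put $\zeta(\lambda)=1/(1-e^{-\lambda})$, so that $p\zeta\le Z\le\zeta$. Concavity of $1-e^{-\lambda}$ gives $\zeta(\lambda/c)\le c\zeta(\lambda)$ for $c\ge1$. Taking $\mu=\lambda/L$ in (4.1),
$$\psi(\lambda)+(1-1/L)\lambda h(\lambda)\le\ln\zeta(\lambda)+\ln L.$$
Since $\psi\ge\ln\zeta-L$, this implies $\lambda h(\lambda)\le2L$. The function $\chi(\lambda)=\psi(\lambda)+\lambda h(\lambda)$ therefore satisfies
$$-L\le\chi(\lambda)-\ln\zeta(\lambda)\le\ln L+2.\tag{7.2}$$

Set
$$b=\frac1{\ln L},\qquad d=\Big\lceil\frac{\ln(L\ln L)}b\Big\rceil,\qquad\lambda_j=2Le^{-jb}\quad(j\ge0).$$
Lemma 7.3 gives an algorithm $B_j$ and a weight $w_j$ for the interval $I_j=[\lambda_{j+1},\lambda_j]$. By (4.1),
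$$\chi(\lambda_{j+1})-\chi(\lambda_j)\ge\lambda_{j+1}\big(h(\lambda_{j+1})-h(\lambda_j)\big).$$
Since $\lambda_j-\lambda_{j+1}=(e^b-1)\lambda_{j+1}$, it follows that
$$w_j\le2+\sqrt{\frac{(e^b-1)(\chi(\lambda_{j+1})-\chi(\lambda_j))}{2\pi}}.$$
By (7.2), $\chi(\lambda_{j+d})-\chi(\lambda_j)\le L+db+\ln L+2$. The Cauchy–Schwarz inequality shows that any $d$ consecutive weights sum to at most
$$W:=2d+\sqrt{\frac{d(e^b-1)(L+db+\ln L+2)}{2\pi}}=\Big(1+O\Big(\frac{\ln\ln L}{\ln L}\Big)\Big)\sqrt{\frac{L\ln L}{2\pi}}.$$

Lay half-open intervals of lengths $w_0,w_1,\ldots$ end to end. Draw $U$ uniformly from $[0,W)$, and select $j$ if the $j$th interval meets $U+W\mathbb Z$. Index $j$ is selected with probability $w_j/W$. Any two selected indices differ by at least $d$.

Let $B$ run the selected algorithms in increasing order of index, running $B_j$ for
$$t_j=\lceil2L/\lambda_{j+1}\rceil\le2e^{(j+1)b}$$
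steps. If $j$ is selected, the number of steps before $B_j$ starts is at most
$$\sum_{r\ge1}2e^{(j+1-rd)b}\le4e^{(j+1-d)b}\le\frac{16}{\lambda_j\ln L}.$$
For $\mu\in I_j$, this delay multiplies the contribution of $B_j$ by at least $e^{-16/\ln L}$. Stopping $B_j$ after $t_j$ steps removes at most $e^{-\mu t_j}\zeta(\mu)\le p^2\zeta(\mu)\le pZ(\mu)$ from $Z_{B_j}(\mu)$. Since $U$ is independent of the problem,
$$Z_B(\mu)\ge\frac{w_j}W\,e^{-16/\ln L}\Big(\frac1{w_j}-p\Big)Z(\mu)\ge\frac{e^{-16/\ln L}(1-pW)}W\,Z(\mu).$$

This covers all $\mu\le2L$. For $\mu>2L$ we have $Z(\mu)\le V(\delta_1)+2p^2\le2V(\delta_1)$. Mix $B$, with weight $We^{16/\ln L}/(1-pW)$, and an algorithm optimal for $\delta_1$, with weight $2$. The total weight gives the upper bound.

*Lower bound.* Put
$$u=\frac L{\ln L},\qquad K=\Big\lfloor\frac L{\ln^3L}\Big\rfloor,\qquad N=\lceil L^2\rceil,\qquad M=N\lceil L\rceil.$$
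Apply Lemma 4.5 with one trail of each integer length $\ell\in[N,NK]$, having value $R_\ell=(\ell/(NK))^u$. For $\lambda\in I=[u/(NK),u/N]$, define
$$v(\lambda)=\Big(\frac u{e\lambda NK}\Big)^u.$$
The steps after step $t$ have total weight $e^{-\lambda t}$. Following the trail of length $\lceil u/\lambda\rceil$ therefore gives
$$V(\alpha^\lambda)\ge e^{-\lambda}v(\lambda)\ge e^{-1/L}v(\lambda).$$
On $I$ we also have $\lambda N\ge\ln^2L$ and $e^{-\lambda M}\le p$. Since $eK\le L/e$, we have $v(\lambda)\ge(eK)^{-u}\ge pe^u$.

For any algorithm $B$, inequality (4.3) gives
$$q_{\alpha^\lambda}(B)\le3Mp+\mathbb E\sum_{\ell:\,\tau_\ell<\infty}R_\ell e^{-\lambda\tau_\ell}.$$
At most $\lceil L\rceil$ trails are completed. The first has $\tau_\ell\ge\ell$, and every later one has $\tau_\ell\ge\ell+N$. For each $\ell$, Stirling's formula gives
$$\int_0^\infty\frac{R_\ell e^{-\lambda\ell}}{v(\lambda)}\frac{d\lambda}\lambda=\Big(\frac eu\Big)^u\Gamma(u)=\big(1+O(1/u)\big)\sqrt{\frac{2\pi}u},$$
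where $v$ is extended to all $\lambda>0$ by the same formula. Consequently,
$$\int_I\frac{q_{\alpha^\lambda}(B)}{v(\lambda)}\frac{d\lambda}\lambda\le3Me^{-u}\ln K+\big(1+\lceil L\rceil e^{-\ln^2L}\big)\Big(\frac eu\Big)^u\Gamma(u)=\big(1+O(1/u)\big)\sqrt{\frac{2\pi}u}.$$
Since $\int_Id\lambda/\lambda=\ln K$, some $\lambda\in I$ satisfies
$$\frac{V(\alpha^\lambda)}{q_{\alpha^\lambda}(B)}\ge\big(1-O(1/u)\big)\sqrt{\frac u{2\pi}}\,\ln K=\Big(1-O\Big(\frac{\ln\ln L}{\ln L}\Big)\Big)\sqrt{\frac{L\ln L}{2\pi}}.\qquad∎$$

**Theorem 5.4 (Bounded Price).** $\rho(\mathcal M_C,p)\le C^3$.

**Proof.** Again write $v_n=V(\delta_n)$. In phase $j=0,1,\ldots$, let $B$ run an algorithm attaining $v_{2^j}$ for $2^j$ steps and then replay its last query $2^j$ times. This phase ends before step $2^{j+2}$. If $2^{j-1}<i\le2^j$, then $v_i\le v_{2^j}$ and $\alpha_i\le C^3\alpha_{8i}\le C^3\alpha_{2^{j+2}}$. Hence
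$$V(\alpha)\le\sum_i\alpha_iv_i\le C^3\sum_{j\ge0}2^j\alpha_{2^{j+2}}v_{2^j}\le C^3q_\alpha(B).\qquad∎$$

**Theorem 5.5 (Recognizable Targets).** *With membership reports, Theorems 5.2–5.4 hold, and the prices of $\mathcal M_{\rm all}$ and $\mathcal M_{\rm last}$ lie between $L-O(\ln L)$ and $L+1$.*

**Proof.** The upper bounds hold for every ensemble. The lower bounds in Theorems 5.2 and 5.3 used only Lemma 4.5(1) and (4.3), which remain valid with membership reports.

For $\mathcal M_{\rm last}$, take $J=\lceil L^2\rceil$ and define $\theta$ by $p\theta^J=L^{-4}$. Use the trails (7.1) with $R_j=\theta^{j-J}$. At most one trail is completed, and $\tau_j<J+i$ requires $j\le i$. Thus (4.3) gives
$$\sum_{i=1}^J\frac{s_{J+i}(B)}{R_i}\le\frac{1+4Jp\theta^J}{1-1/\theta}=\frac{1+O(L^{-2})}{1-1/\theta}.$$
We have $V(\delta_{J+i})\ge R_i$, and
$$J(1-1/\theta)\ge J\ln\theta-\tfrac12J\ln^2\theta\ge L-4\ln L-\tfrac12.$$
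Hence some $i$ has $V(\delta_{J+i})/s_{J+i}(B)\ge L-O(\ln L)$. ∎
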